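# ROI Maximization Without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a decision-making policy reveals its own reward in the Return On Investment (ROI) framework of Cesa-Bianchi, Cesari, Mansour and Perchet. They show that the samples drawn by a policy may admit no unbiased estimate of its reward, and they learn at rate $N^{-1/3}$ by drawing extra samples. We show that this obstruction can only come from a *pivot*: a point at which the next sample must end the task and determines the decision. Every pivot-free policy has an explicit unbiased reward estimator with mean squared error at most $4$. For threshold policies, the absence of pivots is also necessary. We then design a polynomial-time algorithm whose ROI over $N$ tasks is within $\widetilde O(N^{-1/2})$ of the best of *all* pivot-free policies, uniformly over value distributions. This rate is optimal up to logarithms. The benchmark is always at least $2/3$ of the unrestricted optimum. It equals that optimum under an indifference-zone condition, and is exponentially close to it when values are small and not centered.

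## 1 Introduction

A company that tests a stream of innovations needs to know how much its testing procedure earns. The test data are a poor guide, because an innovation is accepted exactly when its data look good. Cesa-Bianchi, Cesari, Mansour and Perchet [4] identify this bias as a main obstacle to learning a procedure with high ROI. Their remedy is to pay for extra samples that play no part in the decision. We ask which policies actually need this remedy, and how fast one can learn without it.

**A motivating example.** Suppose that samples equal $\pm1$ and have mean $\theta$, the value of the innovation. The policy that draws one sample and accepts if it is positive earns $(\theta+\theta^2)/2$ on average. No function of one sample has this expectation for all $\theta$. This is the impossibility result of [4].

Now move the acceptance threshold by one step: reject when the running sum reaches $-1$, and accept when it reaches $+2$. If $\tau$ is the number of samples drawn, then
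$$(3-\tau)\,\mathbb I\{\tau\ge2\}$$
is exactly unbiased for the reward, for every $\theta$. This is a special case of Theorem 1 below.

**The model.** We use the formal model of [4]. Values are drawn i.i.d. from an unknown distribution and are never observed. In each task, the learner draws binary samples at unit cost and then accepts or rejects. Its ROI is the expected total accepted value divided by the expected total number of samples.

**Challenges.** An unbiased estimator may have huge variance, and we need a bound that does not depend on how long or complicated the policy is. Such a bound still does not give a learning rate. The policies we compete with are uncountably many, are not nested, and have unbounded durations.

**Main contributions.**

- In Section 4, we construct an unbiased estimator with universal variance and tail bounds for every pivot-free policy (Theorem 1). For a threshold policy with a pivot, we compute the smallest possible worst-case bias, which is positive (Theorem 2).
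- In Section 5, we reduce ROI maximization over all pivot-free policies to a linear bandit of dimension $O(\log^2N)$. This gives the rate $O(\log^5N/\sqrt N)$, with an absolute constant (Theorem 4). For comparison, the gap-free rate in [4] is $\widetilde O(K/N^{1/3})$ against $K$ nested policies.
- In Section 6, we bound the ROI lost by avoiding pivots (Theorem 5). We also prove an $\Omega(N^{-1/2})$ lower bound that holds even for learners that oversample (Theorem 6).

**Limitations.** If pivots strictly improve the optimal ROI, our algorithm converges only to the pivot-free optimum. Our results therefore do not contradict the conjecture of [4] that $N^{-1/3}$ is the worst-case rate in general. The algorithm picks its own pivot-free policies rather than members of a prescribed list. We have not optimized constants or logarithms.

## 2 Related Work

The model and the objective come from [4], which is the closest work. To our knowledge, neither a criterion for a sequential test to reveal its own reward nor a $\widetilde O(N^{-1/2})$ rate for a nonparametric class in this model has appeared before.

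**Unbiased sequential estimation.** Estimation under binomial stopping rules goes back to Girshick, Mosteller and Savage [8] and DeGroot [6]. The degree count in Theorem 2 is in that tradition. Our target differs from a fixed function of $\theta$ because it involves the decision of the same rule that collects the data. In online experimentation, the resulting bias is called the winner's curse [12].

**Evaluating a learned rule.** The cram method of Jia, Imai and Li [10] writes the value of a learned rule as a telescoping sum and evaluates each increment on later data. We use the same telescoping idea. In [10], no data remain for the last increment, which is shown to be asymptotically negligible under a stability assumption. We identify when this increment can be made identically zero, and we obtain finite-sample bounds without any stability assumption. The smooth weights in Proposition 3 are inspired by tracking problems with a terminal constraint [2].

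**Empirical Bayes.** Robbins [15] observed that the Bayes rule after $k$ binomial trials depends on the law of $k+1$ trials. Li and Yang [13] study the resulting identification limits. Lin et al. [14] determine how many extra trials are needed to learn a fixed-sample decision efficiently. They also bound the loss due to non-identification by $2^{-k}$, which is related to Theorem 2. Karunamuni [11] gives asymptotic results for empirical Bayes testing with a truncated sequential component. In all of these works, the decision has a fixed deadline.

**Linear bandits.** We use the confidence bounds of Abbasi-Yadkori, Pál and Szepesvári [1], the polyhedral confidence sets of Dani, Hayes and Kakade [5], and Dinkelbach's linearization of a ratio [7]. Our dimension reduction is close in spirit to local moment matching [9].

## 3 Setting and Notation

In each task, a value $\theta$ is drawn from an unknown distribution $\mu$ on $[-1,1]$. Given $\theta$, the samples $X_1,X_2,\ldots\in\{-1,1\}$ are i.i.d. with mean $\theta$. We set $S_t=X_1+\dots+X_t$. We write $\mathbb P_\theta,\mathbb E_\theta$ for a fixed value, and $\mathbb P,\mathbb E$ when $\theta\sim\mu$.

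A *history* $h$ is a finite sequence of signs. It has length $|h|$, sum $S(h)$, and probability $P_\theta(h)=\prod_i(1+\theta h_i)/2$. Its two *children* are its extensions by one sign.

A *policy* $\pi$ labels every history *continue*, *accept* or *reject*, and labels the empty history *continue*. A history is *active* if it and all its prefixes are labelled *continue*. It is *terminal* if it is a non-active child of an active history. A run of $\pi$ has a duration $\tau\ge1$ and a decision $D\in\{0,1\}$. We allow unbounded durations and put $D=0$ if $\tau=\infty$. Let
$$A_\pi(\theta)=\mathbb P_\theta(D=1),\qquad C_\pi(\theta)=\mathbb E_\theta[\tau],$$
$$\mathrm{reward}(\pi)=\mathbb E[\theta D],\qquad \mathrm{cost}(\pi)=\mathbb E[\tau],\qquad \mathrm{ROI}(\pi)=\frac{\mathrm{reward}(\pi)}{\mathrm{cost}(\pi)}.$$
A ratio with an infinite denominator is $0$.

A **pivot** is an active history with one accepting child and one rejecting child. We denote by $\beta(\pi)$ the probability that a run reaches a pivot. Let $\rho^\star$ be the supremum of the ROI over all policies, and $\rho^\circ$ its supremum over pivot-free policies. Then $0\le\rho^\circ\le\rho^\star\le1$.

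A learner chooses the policy $\pi_n$ for task $n$ using the samples from earlier tasks. Its regret is
$$R_N^\circ=\rho^\circ-\frac{\sum_{n=1}^N\mathbb E[\mathrm{reward}(\pi_n)]}{\sum_{n=1}^N\mathbb E[\mathrm{cost}(\pi_n)]}.$$
We define $R_N^\star$ in the same way, with $\rho^\star$ in place of $\rho^\circ$.

A *threshold policy* is given by numbers $l_t<u_t$, possibly infinite. At time $t\ge1$, it accepts if $S_t\ge u_t$, rejects if $S_t\le l_t$, and continues otherwise. The capped Hoeffding rules of [4] have this form. So does the *Wald test* $\mathrm{Wald}(a,b)$, which has $l_t=-a$ and $u_t=b$ for positive integers $a,b$.

To *close* a policy at an active or terminal history $h$ is to make $h$ active and give both of its children the same decision. Closing never creates a pivot.

## 4 Estimating Rewards From the Run Itself

**Knowing the answer one step early.** Just before a pivot-free policy draws a sample, it may not know whether it is about to stop. It does know what it will decide if it stops. Set $G_0=0$ and, for $1\le t\le\tau$,
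$$G_t=\begin{cases}1&\text{if $(X_1,\dots,X_{t-1})$ has an accepting child,}\\0&\text{if it has a rejecting child,}\\G_{t-1}&\text{otherwise.}\end{cases}$$
This is well defined because there are no pivots. Moreover, $G_t$ is known before $X_t$ is drawn, and $G_\tau=D$. Our estimator is
$$\widehat r=\sum_{t=1}^{\tau}(G_t-G_{t-1})X_t.\tag{1}$$

**Theorem 1.** *Let $\pi$ be pivot-free, and let $\theta$ satisfy $\mathbb P_\theta(\tau<\infty)=1$. Then, for all integers $j\ge0$,*
$$\mathbb E_\theta[\widehat r\,]=\theta A_\pi(\theta),\qquad \mathbb E_\theta\big[(\widehat r-\theta D)^2\big]\le4,\qquad \mathbb P_\theta\big(|\widehat r|>3+2j\big)\le2^{-j-1}.$$

*Proof.* Since $G_0=0$ and $G_\tau=D$, for every real $x$,
$$\widehat r-xD=\sum_{t=1}^\tau(G_t-G_{t-1})(X_t-x).\tag{2}$$
Take $x=\theta$. If $|\theta|=1$, the right-hand side vanishes almost surely. Otherwise, call $t\le\tau$ a *switch* if $G_t\ne G_{t-1}$, and let $Q=\mathbb E_\theta\sum_{t\le\tau}(G_t-G_{t-1})^2$ be the expected number of switches.

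At a switch, the current history has a terminal child. The run therefore ends at that step with conditional probability at least $(1-|\theta|)/2$. Summing over $t$ gives $Q(1-|\theta|)/2\le1$. Hence (2) is the limit of an $L^2$-bounded martingale. Its mean is zero and its second moment is $(1-\theta^2)Q\le4$.

For the tail bound, let $x$ be a sign with $\mathbb P_\theta(X_1=x)\ge1/2$. Call $t\le\tau$ *risky* if $(X_1,\dots,X_{t-1},x)$ is terminal, and let $Z$ count the risky times $t<\tau$. Each risky time ends the run with conditional probability at least $1/2$, so $\mathbb P_\theta(Z>j)\le2^{-j-1}$. A switch $t<\tau$ with $X_t\ne x$ must be risky. Thus (2) gives $|\widehat r|\le1+2(Z+1)$. ∎

The errors $\widehat r-\theta D$ of successive tasks are martingale differences. So the sum of $N$ estimates tracks the realized total reward with root mean squared error at most $2\sqrt N$, for any sequence of values and any adaptive choice of policies as in Theorem 1.

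**The converse.** For threshold policies, Theorem 1 covers every case in which unbiased estimation is possible.

**Theorem 2.** *Let $\pi$ be a threshold policy with a pivot of length $k-1$, and let $\beta_0>0$ be its probability of reaching a pivot when $\theta=0$. Then $\tau\le k$, and*
$$\min_f\ \max_{\theta\in[-1,1]}\big|\mathbb E_\theta f(X_1,\dots,X_\tau)-\theta A_\pi(\theta)\big|=2^{-k-1}\beta_0 .$$

*Proof.* If the pivot has sum $s$, then $s-1\le l_k<u_k\le s+1$. Every possible value of $S_k$ has the parity of $s+1$, so none lies in $(l_k,u_k)$. Hence $\tau\le k$. Applying this to each pivot shows that all pivots have length $k-1$ and sum $s$.

The functions $\theta\mapsto\mathbb E_\theta f$ form a vector space of polynomials of degree at most $k$. This space contains $P_\theta(h)$ for every active or terminal $h$. These polynomials take every degree from $0$ to $k$, so the space contains all polynomials of degree at most $k$.

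The coefficient of $\theta^k$ in $A_\pi$ is the sum of $2^{-k}\prod_ih_i$ over accepting terminal histories $h$ of length $k$. Two accepting siblings cancel. Each pivot contributes one term, and these terms have the same sign because all pivots have the same length and sum. The coefficient therefore has absolute value $\beta_0/2$. The result follows from Chebyshev's theorem: the least sup norm on $[-1,1]$ of a monic polynomial of degree $k+1$ is $2^{-k}$. ∎

In particular, the example of [4], which is $\mathrm{Wald}(1,1)$, is the only Wald test without an unbiased reward estimator. A threshold policy can have this defect only if its duration is capped.

**Smaller errors for long tests.** Identity (2) holds for any predictable sequence with $G_0=0$ and $G_\tau=D$. Moving $G$ gradually gives the following bound, proved in Appendix C.

**Proposition 3.** *For $b\ge2$, the policy $\mathrm{Wald}(b,b)$ has an unbiased reward estimator of the form (1) with $\mathbb E_\theta[(\widehat r-\theta D)^2]\le36(\theta^2+5/b^2)$ for all $\theta$.*

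When $|\theta|\le1/b$, this test draws on the order of $b^2$ samples. Up to a constant, the estimator is then as accurate as a holdout of the same length as the test.

## 5 Competing Against All Pivot-Free Policies (OPP)

**Pricing samples.** For a price $\lambda>0$, let
$$W_\lambda(\pi)=\mathrm{reward}(\pi)-\lambda\,\mathrm{cost}(\pi).$$
A policy has ROI at least $\lambda$ exactly when $W_\lambda(\pi)\ge0$. In each task, our algorithm finds the highest price at which some policy might still break even.

Fix $N\ge2$. For $\lambda$ in the grid $\Lambda=\{1/N,2/N,\dots,1\}$, set
$$J=\lceil\log_2N\rceil,\qquad T_\lambda=1+J\lceil4/\lambda\rceil,\qquad T=T_{1/N},\qquad L=2\ln(NT).$$
Note that $\lambda T_\lambda\le6J$. Let $\Pi_\lambda$ be the set of pivot-free policies whose active histories all satisfy
$$|h|<T_\lambda\qquad\text{and}\qquad|S(h)|\le\sqrt{L|h|}+1.\tag{3}$$

**A few values represent all distributions.** The number of histories satisfying (3) is enormous. However, on these histories every $\mu$ behaves like a signed mixture of $O(\log^2N)$ fixed values.

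Let $j_0=\lceil\log_2T\rceil$ and $m=\lceil\log_2(16NTe^{7L})\rceil$. Split $[-1,1]$ into the central interval $[-2^{-j_0},2^{-j_0}]$ and the intervals $\pm[2^{-j-1},2^{-j}]$ for $0\le j<j_0$. On each interval, take the $m+1$ Chebyshev points, that is, the affine images of the extreme points of the degree-$m$ Chebyshev polynomial on $[-1,1]$. List all these points as $\theta_1,\dots,\theta_d$, where
$$d=(2j_0+1)(m+1)=O(\log^2N).$$
For $\pi\in\Pi_\lambda$, define the known feature vector
$$\phi(\pi,\lambda)=\big(\theta_iA_\pi(\theta_i)-\lambda C_\pi(\theta_i)\big)_{i\le d}\in[-7J,7J]^d .$$
Finally, let
$$\Gamma=d\ln(1+49J^2N),\qquad \xi=11J\sqrt{\Gamma+2\ln(NT)}+m+4 .$$

> **Algorithm 1: Optimism over Pivot-free Policies (OPP)**
>
> For each task $n=1,\dots,N$:
>
> 1. Let $V_n=I+\sum_{j<n}\phi_j\phi_j^\top$ and $\widehat\nu_n=V_n^{-1}\sum_{j<n}Y_j\phi_j$. Factor $V_n^{-1}=M_n^\top M_n$.
> 2. Let $U_n(\pi,\lambda)=\langle\phi(\pi,\lambda),\widehat\nu_n\rangle+\xi\sqrt d\,\|M_n\phi(\pi,\lambda)\|_\infty$.
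> 3. Find the largest $\lambda_n\in\Lambda$ for which some $\pi_n\in\Pi_{\lambda_n}$ has $U_n(\pi_n,\lambda_n)\ge-3/N$. If there is none, let $\lambda_n=1/N$ and let $\pi_n$ reject after one sample.
> 4. Run $\pi_n$, and let $\tau_n$ be its duration. Compute (1) and clip it to $[-3-2J,3+2J]$, obtaining $\widetilde r_n$.
> 5. Set $Y_n=\widetilde r_n-\lambda_n\tau_n$ and $\phi_n=\phi(\pi_n,\lambda_n)$.

The algorithm only runs policies from the class it competes with, and it draws no samples beyond theirs.

**Theorem 4.** *For every distribution $\mu$ on $[-1,1]$ and every $N\ge2$, OPP satisfies*
$$R_N^\circ\le\frac7N+\xi\sqrt{\frac{8d\Gamma}N}=O\!\left(\frac{\log^5N}{\sqrt N}\right).$$
*It can be implemented with a number of real arithmetic operations polynomial in $N$.*

*Proof.* We use Lemmas 8–10, which are proved in Appendix A. Write $\|x\|_V^2=x^\top Vx$.

By Lemma 9, there is a vector $\nu\in\mathbb R^d$ such that
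$$|W_\lambda(\pi)-\langle\phi(\pi,\lambda),\nu\rangle|\le1/N\qquad\text{for all }\lambda\in\Lambda,\ \pi\in\Pi_\lambda.\tag{4}$$
By Lemma 10, with probability at least $1-1/(NT)$ we have $\|\widehat\nu_n-\nu\|_{V_n}\le\xi$ for all $n\le N$. Assume that this event holds. Since $\|x\|_2\le\sqrt d\|x\|_\infty\le\sqrt d\|x\|_2$, every $\phi=\phi(\pi,\lambda)$ then satisfies
$$\langle\phi,\nu\rangle\le U_n(\pi,\lambda)\le\langle\phi,\nu\rangle+2\xi\sqrt d\,\|\phi\|_{V_n^{-1}}.\tag{5}$$

Let $\lambda^\circ$ be the largest grid point strictly below $\rho^\circ$, or $1/N$ if there is none. Then $\lambda^\circ\ge\rho^\circ-1/N$. Some $\pi\in\Pi_{\lambda^\circ}$ has $W_{\lambda^\circ}(\pi)\ge-2/N$. In the first case this follows from Lemma 8, and in the second case one can reject after one sample. By (4) and (5), this policy passes the test in step 3. Hence the default in step 3 is never used, and $\lambda_n\ge\lambda^\circ$.

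Using (4) and (5) again, together with $W_{\lambda_n}(\pi_n)\ge-7J\ge-2\xi\sqrt d$, we obtain
$$W_{\lambda^\circ}(\pi_n)\ge W_{\lambda_n}(\pi_n)\ge-\frac4N-2\xi\sqrt d\,\min\big\{1,\|\phi_n\|_{V_n^{-1}}\big\}.$$
By Lemma 10, the squares of these minima sum to at most $2\Gamma$. The Cauchy–Schwarz inequality gives $\sum_nW_{\lambda^\circ}(\pi_n)\ge-4-\xi\sqrt{8d\Gamma N}$.

Outside the event, this sum is at least $-2NT$. Therefore
$$\sum_{n=1}^N\mathbb E[\mathrm{reward}(\pi_n)]\ge\lambda^\circ\sum_{n=1}^N\mathbb E[\mathrm{cost}(\pi_n)]-6-\xi\sqrt{8d\Gamma N}.$$
Dividing by the total cost, which is at least $N$, proves the regret bound.

It remains to implement step 3. The index $U_n$ is the maximum of $2d$ linear functions $\langle\phi(\pi,\lambda),y\rangle$, so it suffices to maximize each one for each $\lambda$. Put $\omega(h)=\sum_iy_iP_{\theta_i}(h)$ and $\alpha(h)=\sum_iy_i\theta_iP_{\theta_i}(h)$. Then
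$$\langle\phi(\pi,\lambda),y\rangle=\sum_{h\text{ terminal, accepting}}\alpha(h)-\lambda\sum_{h\text{ active}}\omega(h).$$
Maximize this by backward induction. At each active history, choose among the at most seven pairs of labels for its children that respect (3) and do not form a pivot. The weights and the constraints depend only on $(|h|,S(h))$, so there are $O(T^2)$ states. ∎

## 6 Competing Against All Policies

Since $R_N^\star=R_N^\circ+(\rho^\star-\rho^\circ)$, we now bound what is lost by avoiding pivots.

**Theorem 5.** *Let $\mu$ be any distribution on $[-1,1]$.*

*(i) Every policy $\pi$ with nonnegative reward satisfies*
$$\rho^\circ\ge\frac{\mathrm{reward}(\pi)}{\mathrm{cost}(\pi)+\beta(\pi)/2}.$$
*In particular $\rho^\circ\ge\frac23\rho^\star$, and the constant $\frac23$ is best possible.*

*(ii) If $\theta^2(1-\theta^2)>6\rho^\star$ almost surely, then $\rho^\circ=\rho^\star$.*

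*(iii) If $|\theta|\le\sigma$ almost surely for some $\sigma\in(0,\frac12]$, then, with $H=2025$,*
$$\rho^\star-\rho^\circ\le H\rho^\star\exp\!\left(-\frac{|\mathbb E\theta|}{3H\sigma^2}\right).$$

*Proof.* For (i), close $\pi$ at the less likely child of each pivot, keeping that child's decision. The new policy is pivot-free, has the same reward, and costs at most $\beta(\pi)/2$ more. The factor $2/3$ follows from $\beta(\pi)\le1\le\mathrm{cost}(\pi)$.

For sharpness, let $\mu$ be uniform on $\{-1,1\}$. No reward exceeds $1/2$, and $\mathrm{Wald}(1,1)$ attains $\rho^\star=1/2$. A pivot-free policy either makes a constant decision after one sample, earning $0$, or costs at least $3/2$. Thus $\rho^\circ\le1/3$.

Parts (ii) and (iii) are proved in Appendix B. They rest on the fact that an optimal policy lets a single sample decide only when the posterior second moment of $\theta$ is small, or when the posterior has mass near $\pm1$. ∎

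Theorems 4 and 5 have three consequences.

- **Capped rules.** A threshold policy with pivots of length $k-1$ has $\mathrm{cost}(\pi)\ge k\beta(\pi)$. If its ROI is positive, OPP earns at least a fraction $2k/(2k+1)$ of it, up to $\widetilde O(N^{-1/2})$. This holds for all such policies at once.
- **An indifference zone.** Under (ii), $R_N^\star=\widetilde O(N^{-1/2})$. Since $\rho^\star\le\mathbb E[\theta_+]$, this applies whenever $\varepsilon\le|\theta|\le1/2$ and good innovations are rare enough that $\mathbb E[\theta_+]<\varepsilon^2/8$.
- **Small values.** If values have size at most $\sigma$ and their mean has size of order $\sigma$, then $R_N^\star=\widetilde O(N^{-1/2})+e^{-\Omega(1/\sigma)}$ as $\sigma\to0$.

The exponent $1/2$ cannot be improved, even under (ii). The proof is in Appendix D.

**Theorem 6.** *There is $c>0$ such that the following holds for all large $N$. For every learner, possibly randomized and allowed to use pivots and extra samples, there is a distribution on $\{-\frac13,\frac13\}$ that satisfies the hypothesis of Theorem 5(ii) and has $R_N^\circ=R_N^\star\ge c/\sqrt N$.*

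## 7 Conclusions and Open Problems

A policy that stops almost surely can hide its reward only if it has a pivot. Against all pivot-free policies, the minimax rate of ROI maximization is $N^{-1/2}$ up to logarithms, and a polynomial-time algorithm attains it.

We do not know whether any logarithmic factor is necessary. It is also open how fast a learner can converge to $\rho^\star$ on every instance while keeping $R_N^\circ=\widetilde O(N^{-1/2})$.

## A Technical Lemmas for Theorem 4

**Lemma 7.** *For $\lambda>0$, the function $W_\lambda$ attains its maximum over all policies, and also over pivot-free policies. If $\rho^\star>0$, the maximum of $W_{\rho^\star}$ over all policies is $0$.*

*Proof.* Rejecting after one sample is pivot-free and gives $W_\lambda=-\lambda$. In either class, we may therefore take a maximizing sequence $(\pi_j)$ with costs at most $B=1+1/\lambda$. Pass to a subsequence along which the label of each history is eventually constant, and let $\pi$ be the limit.

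For every $t$, the policies $\pi_j$ eventually agree with $\pi$ up to length $t$. Hence $\pi$ is pivot-free if all $\pi_j$ are. By monotone convergence, $\mathrm{cost}(\pi)\le\liminf_j\mathrm{cost}(\pi_j)$. The rewards of $\pi$ and $\pi_j$ eventually differ by at most $\mathbb P(\tau>t)\le B/t$. So $\pi$ is a maximizer.

For the last claim, $W_{\rho^\star}\le0$ by definition. If $0<\lambda<\rho^\star$, a policy with ROI above $\lambda$ costs at most $1/\lambda$, so it has $W_{\rho^\star}\ge-(\rho^\star-\lambda)/\lambda$. Let $\lambda\uparrow\rho^\star$. ∎

**Lemma 8.** *For $\lambda\in\Lambda$, the maximum of $W_\lambda$ over $\Pi_\lambda$ is within $2/N$ of its maximum over all pivot-free policies.*

*Proof.* Let $\pi$ be a pivot-free maximizer, and let $h$ be an active history with positive probability. Closing at $h$ with rejection cannot increase $W_\lambda$. Thus
$$\mathbb E\big[\theta D-\lambda(\tau-|h|)\mid h\big]\ge-\lambda,$$
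which gives $\mathbb E[\tau-|h|\mid h]\le2/\lambda$. By Markov's inequality, $\mathbb P(\tau>t+\lceil4/\lambda\rceil)\le\frac12\mathbb P(\tau>t)$ for all integers $t\ge0$. Hence $\mathbb P(\tau>T_\lambda-1)\le2^{-J}\le1/N$. Close with rejection at all active histories of length $T_\lambda-1$. The cost does not increase, and the reward drops by at most $1/N$.

Next, close at each active $h$ that is the first on its branch with $|S(h)|>\sqrt{L|h|}$, accepting if and only if $S(h)>0$. Again the cost does not increase. Reward is lost only when $\theta S(h)<0$, and the loss is then at most $1$. By Hoeffding's inequality and a union bound over lengths, this has probability at most $Te^{-L/2}=1/N$. The resulting policy belongs to $\Pi_\lambda$. ∎

The next proof uses two facts about interpolation in $m+1$ Chebyshev points [16, Theorems 8.2 and 15.2].

- Consider the ellipse whose foci are the endpoints of the interval and whose semi-axes are $5/4$ and $3/4$ times its half-length. If a polynomial has modulus at most $M$ inside this ellipse, its interpolation error on the interval is at most $4M2^{-m}$.
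- On the interval, the Lagrange basis polynomials satisfy $\sum_i|\ell_i|\le1+\frac2\pi\ln(m+1)\le m+1$.

**Lemma 9.** *For every $\mu$, there is $\nu\in\mathbb R^d$ with $\|\nu\|_1\le m+1$ such that (4) holds.*

*Proof.* For $\pi\in\Pi_\lambda$, the function $F(\theta)=\theta A_\pi(\theta)-\lambda C_\pi(\theta)$ is the polynomial
$$F(z)=\sum_{h\text{ active}}P_z(h)\Big(-\lambda+z\sum_{x:\,hx\text{ accepting}}\frac{1+zx}2\Big).$$
We claim that $|P_z(h)|\le2^{-|h|}e^{7L}$ for every active $h$ and every complex $z$ in the ellipse of any of our intervals. Write $t=|h|$ and $s=|S(h)|$.

On the central ellipse, $|z|\le5/(4T)$. Hence $2^t|P_z(h)|\le(1+|z|)^t\le e^{5/4}$.

On the ellipse of $\pm[a/2,a]$, where $a\le1$, we have $\frac7{16}a\le|\mathrm{Re}\,z|\le\frac{17}{16}a$ and $|\mathrm{Im}\,z|\le\frac3{16}a$. It follows that $\mathrm{Re}(z^2)\ge\frac{20}{29}|z|^2$ and $|z|^2\le\frac{298}{256}$. Therefore
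$$|1-z^2|^2=1-2\,\mathrm{Re}(z^2)+|z|^4\le1-|z|^2/5 .$$
Pairing opposite signs in $h$ gives
$$2^t|P_z(h)|\le|1-z^2|^{(t-s)/2}(1+|z|)^s\le\exp\!\big(-|z|^2t/20+1.1\,|z|s\big).$$
Put $u=|z|\sqrt t$. By (3), the exponent is at most
$$-u^2/20+1.1\,u\sqrt L+1.2\le6.05L+1.2\le7L,$$
where we used $L\ge2$. This proves the claim.

On all these ellipses, the bracket in $F$ has modulus at most $4$. Also $\sum_{h\text{ active}}2^{-|h|}\le T$. Hence $|F|\le4Te^{7L}$ there. The interpolation error on each interval is then at most $16Te^{7L}2^{-m}\le1/N$.

Let $\nu_i$ be the $\mu$-integral of the Lagrange polynomial of $\theta_i$ over its own interval, assigning each shared endpoint to one interval. This vector does not depend on $\pi$ or $\lambda$, and $\|\nu\|_1\le m+1$. Since $W_\lambda(\pi)=\int F\,d\mu$, integrating the interpolation bound gives (4). ∎

The last lemma uses [1, Theorem 1 and Lemma 11]. Suppose that the vectors $\phi_n$ are predictable and that the noise terms $\eta_n$ are conditionally centered and $R$-subgaussian. Then, with probability at least $1-\delta$, for all $n$,
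$$\Big\|\sum_{j<n}\eta_j\phi_j\Big\|^2_{V_n^{-1}}\le R^2\big(\ln\det V_n+2\ln(1/\delta)\big).$$
Moreover, $\sum_{n\le N}\min\{1,\|\phi_n\|^2_{V_n^{-1}}\}\le2\ln\det V_{N+1}$ always holds.

**Lemma 10.** *We have $\sum_{n\le N}\min\{1,\|\phi_n\|_{V_n^{-1}}^2\}\le2\Gamma$. With probability at least $1-1/(NT)$, also $\|\widehat\nu_n-\nu\|_{V_n}\le\xi$ for all $n\le N$.*

*Proof.* For $n\le N+1$, the trace of $V_n$ is at most $d(1+49J^2N)$, so $\ln\det V_n\le\Gamma$. This gives the first claim.

By Theorem 1, clipping changes the mean of $\widehat r$ by at most $2\sum_{j\ge J}2^{-j-1}\le2/N$. Together with (4), this gives
$$Y_n=\langle\phi_n,\nu\rangle+e_n+\eta_n,$$
where $|e_n|\le3/N$ and $\eta_n$ is $Y_n$ minus its conditional mean. Since $|Y_n|\le11J$, the term $\eta_n$ is conditionally $11J$-subgaussian. Now
$$\|\widehat\nu_n-\nu\|_{V_n}\le\Big\|\sum_{j<n}\eta_j\phi_j\Big\|_{V_n^{-1}}+\Big\|\sum_{j<n}e_j\phi_j\Big\|_{V_n^{-1}}+\|\nu\|_2 .$$
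With the stated probability, the first term is at most $11J\sqrt{\Gamma+2\ln(NT)}$ for all $n\le N$. If $\Phi$ has rows $\phi_j^\top$ for $j<n$, then $\Phi V_n^{-1}\Phi^\top\preceq I$. So the second term is at most $(\sum_{j<n}e_j^2)^{1/2}\le3$. The third is at most $m+1$. ∎

## B Technical Lemmas for Theorem 5

If $\rho^\star=0$, there is nothing to prove. Otherwise write $\rho=\rho^\star$, and let $\pi^\star$ maximize $W_\rho$. By Lemma 7, it has finite cost and ROI equal to $\rho$.

We only consider histories $g$ of positive probability. Let $\mathbb E_g$ denote expectation given that the samples begin with $g$. Put $\bar\theta_g=\mathbb E_g\theta$ and $v_g=\mathbb E_g\theta^2$.

**Lemma 11.** *Every pivot $h$ of $\pi^\star$ satisfies $|\bar\theta_h|\le v_h$ and $\mathbb E_h[\theta^2(1-\theta^2)]\le6\rho$.*

*Proof.* Let $p=(1+\theta)/2$ and $q=1-p$. Since $\theta q\le\theta p$, the expected reward from $h$, net of future samples priced at $\rho$, is at most
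$$\mathbb E_h[\theta p]-\rho=(\bar\theta_h+v_h)/2-\rho .$$
By optimality, no other continuation from $h$ exceeds this.

Closing at $h$ with the better decision yields $(\bar\theta_h)_+-\rho$. This proves the first claim.

Alternatively, sample until one sign has appeared twice, and follow that sign. This accepts with probability $p+\theta pq$ and uses $2+2pq$ samples on average. Hence $\mathbb E_h[\theta^2pq]\le\rho\,\mathbb E_h[1+2pq]\le3\rho/2$. Since $4pq=1-\theta^2$, the second claim follows. ∎

*Proof of Theorem 5(ii).* By Lemma 11, $\pi^\star$ has no pivot of positive probability. Apply part (i) with $\beta(\pi^\star)=0$. ∎

**Lemma 12.** *For any value distribution on $[-\frac12,\frac12]$ and any policy $\pi$ of finite cost,*
$$\mathrm{reward}(\pi)\le(\mathbb E\theta)_++2\,\mathbb E[\theta^2]\sqrt{\mathrm{cost}(\pi)}.$$

*Proof.* Write $A=A_\pi$ and $C=C_\pi$, and let $\theta,\theta'$ be independent values. Almost surely, $C(\theta)$ and $C(\theta')$ are finite. The Kullback–Leibler divergence of one sample under $\theta'$ from one sample under $\theta$ is at most $(\theta-\theta')^2/(1-\theta^2)\le\frac43(\theta-\theta')^2$. By Wald's identity, the divergence for the whole run is $C(\theta')$ times the one-sample divergence. Pinsker's inequality and symmetry give
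$$|A(\theta)-A(\theta')|\le|\theta-\theta'|\sqrt{\min\{C(\theta),C(\theta')\}}.$$
Therefore
$$\begin{aligned}\mathrm{Cov}(\theta,A(\theta))&=\tfrac12\mathbb E\big[(\theta-\theta')(A(\theta)-A(\theta'))\big]\\&\le\mathbb E\big[\theta^2\sqrt{C(\theta')}+\theta'^2\sqrt{C(\theta)}\big]\le2\,\mathbb E[\theta^2]\sqrt{\mathrm{cost}(\pi)}.\end{aligned}$$
Finally, $\mathbb E[\theta]\,\mathbb E[A(\theta)]\le(\mathbb E\theta)_+$. ∎

*Proof of Theorem 5(iii).* Let $c_g$ be the expected number of further samples that $\pi^\star$ draws from an active history $g$. Put $c_g=0$ for terminal $g$. Call an active $g$ *short* if $c_g\le H$. Let $\ell=\lfloor|\mathbb E\theta|/(3\sigma^2)\rfloor$, so that $\ell\le1/(3\sigma)$.

*Step 1: every pivot $h$ has length at least $\ell$.* Observing a sign $x$ after $g$ changes the posterior mean by $x\,\mathrm{Var}_g(\theta)/(1+x\bar\theta_g)$. This is at most $2\sigma^2$ in absolute value. By Lemma 11, $|\bar\theta_h|\le\sigma^2$. Hence $3\ell\le|\mathbb E\theta|/\sigma^2\le2|h|+1$, which implies $|h|\ge\ell$.

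*Step 2: a pivot $h$ and its $\ell$ immediate predecessors are short.* Lemma 11 gives $v_h\le8\rho$. Removing the last sample multiplies the posterior density by at most $(1+\sigma)/(1-\sigma)\le e^{3\sigma}$. So each of these histories $g$ has $v_g\le8\rho\,e^{3\sigma\ell}\le22\rho$.

Compare the continuation of $\pi^\star$ from $g$ with closing at $g$. Applying Lemma 12 to the posterior gives
$$(\bar\theta_g)_+-\rho\le(\bar\theta_g)_++2v_g\sqrt{c_g}-\rho c_g .$$
Thus $c_g\le1+44\sqrt{c_g}$, and so $c_g\le45^2=H$.

*Step 3: long stretches of short histories are unlikely.* If $g$ is short and $g'$ is the next history, then
$$\mathbb E_g[c_{g'}]=c_g-1\le(1-1/H)\,c_g .$$
Iterate this, and use $c\ge1$ on active histories. Given an active $g$, the probability that $g$ and the next $\ell$ histories are all short is then at most $H(1-1/H)^\ell$.

The probabilities of all active histories sum to $\mathrm{cost}(\pi^\star)$. By Steps 1–3 and a union bound, $\beta(\pi^\star)\le\mathrm{cost}(\pi^\star)He^{-\ell/H}$. Part (i) now gives $\rho^\star-\rho^\circ\le\frac12H\rho^\star e^{-\ell/H}$. Removing the floor in $\ell$ costs a factor of at most $e^{1/H}\le2$. ∎

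## C Proof of Proposition 3

Let $a=\lfloor b/2\rfloor$. Define a target $I_t$ by $I_0=0$ and, for $t\ge1$, by $I_t=1$ if $S_t\ge a$, $I_t=0$ if $S_t\le-a$, and $I_t=I_{t-1}$ otherwise. Set $G_0=0$ and, for $0\le t<\tau$,
$$\Delta_t=b-|S_t|,\qquad\gamma_t=\min\{1,9/\Delta_t^2\},\qquad G_{t+1}=G_t+\gamma_t(I_t-G_t).$$
Then $G$ is predictable and takes values in $[0,1]$. Since $\Delta_{\tau-1}=1$, we have $G_\tau=I_{\tau-1}=D$. By the martingale argument following (2), it suffices to bound $Q=\mathbb E_\theta\sum_{t<\tau}(G_{t+1}-G_t)^2$.

Call a change of $I_t$ a *flip*. After any flip, two further flips require a crossing of $[-a,a]$ in each direction before the test stops. At least one direction is not favoured by the drift, and that crossing succeeds with probability at most $(b-a)/(b+a)\le1/2$. So the expected number of flips is at most $4$.

Let $\psi(s)=\theta^2+(b-s)^{-2}+(b+s)^{-2}$. For $y\ge4$, the inequality $2|\theta|y\le1+\theta^2y^2$ gives
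$$\mathbb E_\theta\big[(y\pm X_1)^{-2}\big]\le\frac{y^2+1+2|\theta|y}{(y^2-1)^2}\le\Big(1+\frac3{y^2}\Big)\Big(\frac1{y^2}+\frac2{y^4}+\frac{\theta^2}{y^2}\Big).$$
Write $\mathbb E_t,\mathbb P_t$ for conditioning on $\theta$ and the first $t$ samples. If $\gamma_t<1$, then $\Delta_t\ge4$, and so
$$\mathbb E_t\psi(S_{t+1})\le(1+3/\Delta_t^2)(1+2/\Delta_t^2)\,\psi(S_t)\le(1+\gamma_t)\psi(S_t).$$

Put $\Psi_t=9(I_t-G_t)^2\psi(S_t)$ for $t<\tau$, and $\Psi_t=0$ afterwards. Without a flip, $I-G$ is multiplied by $1-\gamma_t$. Flips occur only at $S=\pm a$. Since $(1-\gamma)^2(1+\gamma)\le1-\gamma$, for all $t<\tau$ we get
$$\mathbb E_t\Psi_{t+1}\le(1-\gamma_t)\Psi_t+9\psi(a)\,\mathbb P_t(I_{t+1}\ne I_t).$$
This also holds when $\gamma_t=1$, since then $\Psi_{t+1}=0$ unless there is a flip.

Moreover, $(G_{t+1}-G_t)^2=\gamma_t^2(I_t-G_t)^2\le\gamma_t\Psi_t$. Summing over $t$ and using $\Psi_0=0$ gives
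$$Q\le36\,\psi(a)\le36(\theta^2+5/b^2).\qquad∎$$

## D A Lower Bound

We prove Theorem 6. Let $\mu_w$ put mass $w$ on $1/3$ and mass $1-w$ on $-1/3$. Let $o=w/(1-w)$. By the gambler's ruin formulas, the ROIs of $\mathrm{Wald}(1,4)$ and $\mathrm{Wald}(1,5)$ are
$$f_4=\frac{16o-1}{9(49o+26)},\qquad f_5=\frac{32o-1}{9(129o+57)}.$$
Both equal $\rho_0=4/459$ at $w=1/5$. Their difference is
$$f_4-f_5=\frac{31(16o^2-1)}{9(49o+26)(129o+57)},\tag{6}$$
which has a positive derivative at that point.

**Lemma 13.** *Under $\mu_{1/5}$, we have $\rho^\star=\rho_0$.*

*Proof.* The posterior odds at sum $s$ are $o_s=2^{s-2}$. Define $u(s)=0$ for $s\le0$, and
$$u(1)=15,\qquad u(2)=63,\qquad u(3)=183,\qquad u(s)=153(o_s-1)\ \text{ for }s\ge4 .$$
The function $v(s)=u(s)/(459(1+o_s))$ is bounded and nonnegative. It is at least the posterior mean $(o_s-1)/(3(1+o_s))$.

The next sample is $+1$ with probability $\frac{1+o_{s+1}}{3(1+o_s)}$ and $-1$ with probability $\frac{2(1+o_{s-1})}{3(1+o_s)}$. So the expected increment of $v$ is
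$$\frac{\frac13u(s+1)+\frac23u(s-1)-u(s)}{459(1+o_s)}.$$
For $s=0,\dots,4$, the numerator takes the values $5,6,8,12,20$, which equal $4(1+o_s)$. For all other $s$, it is zero. Hence $v(S_t)-\rho_0t$ is a supermartingale started at $0$. Every policy of finite cost therefore satisfies $\mathrm{reward}(\pi)\le\mathbb E\,v(S_\tau)\le\rho_0\,\mathrm{cost}(\pi)$. ∎

*Proof of Theorem 6.* We count any extra samples as part of the policy. We also assume that the learner draws its internal randomness before each task.

Let $\varepsilon=1/(10\sqrt N)$. Subscripts $0,+,-$ refer to $w=\frac15,\ \frac15+\varepsilon,\ \frac15-\varepsilon$. For a policy of finite cost, write $r$ and $c$ for its reward and cost. Both are affine in $w$, with
$$|r_\pm-r_0|\le\varepsilon,\qquad|c_\pm-c_0|\le5\varepsilon c_0,\qquad|r_0|\le\tfrac13 .$$
Hence every ROI moves by at most $3\varepsilon$, and the optimal ROIs satisfy $|\rho_\pm-\rho_0|\le3\varepsilon$. Since $6\rho_0<8/81$, both instances satisfy the hypothesis of Theorem 5(ii) for large $N$.

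Use $\mathrm{Wald}(1,4)$ on instance $+$ and $\mathrm{Wald}(1,5)$ on instance $-$. By (6), there is an absolute constant $\kappa>0$ such that $\rho_++\rho_--2\rho_0\ge2\kappa\varepsilon$ for large $N$.

Define the shortfalls $g_\pm(\pi)=\rho_\pm c_\pm-r_\pm\ge0$, which are infinite if the cost is. By Lemma 13, for large $N$ and every policy of finite cost,
$$\begin{aligned}g_++g_-&=(\rho_++\rho_-)c_0+(\rho_+-\rho_-)(c_+-c_0)-2r_0\\&\ge(2\kappa\varepsilon-30\varepsilon^2)\,c_0\ \ge\ \kappa\varepsilon .\end{aligned}$$

The policy $\pi_n$ is obtained from the first $n-1$ values by a random map that does not depend on $w$. The Kullback–Leibler divergence between the two laws of these values is at most $50N\varepsilon^2=1/2$. By Pinsker's inequality, the two laws of $\pi_n$ are within $1/2$ in total variation. Therefore
$$\mathbb E_+[g_+(\pi_n)]+\mathbb E_-[g_-(\pi_n)]\ge\kappa\varepsilon/2 .$$
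On one of the two instances, the total expected shortfall is thus at least $N\kappa\varepsilon/4$. Let $\rho$ be the optimal ROI of that instance. For large $N$, we have $\rho\ge\rho_0/2$.

If the learner's total expected cost is at most $2N/\rho$, then $R_N^\star\ge\kappa\varepsilon\rho/8$. Otherwise its ROI is at most $\rho/2$, and $R_N^\star\ge\rho/2$. In both cases, $R_N^\star\ge c/\sqrt N$ for an absolute constant $c>0$. ∎
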